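# A Short Proof That Local Minimizers of the Clique-Informed Quadratic Program Are Maximal Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Alkhouri et al. introduced a box-constrained quadratic program for the Maximum Independent Set (MIS) problem that penalizes edges with weight $\gamma$ and rewards non-edges with weight $\gamma'$. Their main theorem says that every local minimizer encodes a maximal independent set when $\gamma>1+\gamma'\Delta(G')$, where $\Delta(G')$ is the maximum degree of the complement graph. We prove this theorem in two short paragraphs. One transfer of weight along an edge shows that the support is independent, and one gradient sign then gives both integrality and maximality. The proof needs no Hessian test and no preliminary lemma that local minimizers are binary, a lemma that is false as originally stated. We also correct the threshold in the converse theorem and reprove the theorem on stationary points. Finally, we weaken the main hypothesis to $\gamma\ge 1+\gamma'\min\{\Delta(G'),2k-2\}$, where $k$ is the MIS size. This bound is sharp for every $k\ge2$.

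## 1 Introduction

Finding a largest independent set in a graph has been known to be NP-hard since the work of Karp (1972). One practical approach relaxes the problem to a continuous one and runs gradient descent from many starting points. Such a method can only be expected to reach local minimizers, so these should correspond to valid solutions.

The pCQO-MIS solver of Alkhouri et al. (2025) follows this approach, with a quadratic objective that includes a clique term for the complement graph. Its main guarantee is their Theorem 2: for a large enough edge penalty, every local minimizer is the indicator vector of a maximal independent set. Their proof establishes integrality by a second-order test, then independence, then maximality.

In this paper, we prove independence first, while the point may still be fractional. Integrality then needs no argument of its own. The tool is the weight transfer of Motzkin and Straus (1965). On a box, an upper bound could block the transfer, but the hypothesis on $\gamma$ prevents this. Our contributions are the following.

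1. **A Short Proof of the Main Theorem:** We prove Theorem 2 of Alkhouri et al. at full strength, directly from the formula for the objective.
2. **The Companion Theorems:**
   - We find the exact condition under which all maximal independent sets give local minimizers, over all graphs of a given MIS size.
   - We show that a point with zero gradient is never a local minimizer.
3. **A Sharp Penalty:** Changing one step of the short proof gives a threshold controlled by the MIS size.
4. **Comparison and Examples:** We give a three-node counterexample to the lemma used in the earlier proof, and compare our proof with a repaired version of that proof.

## 2 Preliminaries

**Notations:** Let $G=(V,E)$ be a simple graph with $n\ge1$ nodes and complement $G'=(V,E')$. The neighborhoods of $v$ in $G$ and $G'$ are $\mathcal N(v)$ and $\mathcal N'(v)$, neither of which contains $v$. We write $\Delta(G')=\max_v|\mathcal N'(v)|$. The *support* of $\mathbf x\in[0,1]^n$ is $\{v:x_v>0\}$. Sums over edges count each edge once. The graph consisting of $k$ disjoint edges is $kK_2$.

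**Problem Statement:** We ask when the local minimizers of a quadratic function on $[0,1]^n$ are the following vectors.

**Definition 1 (MaxIS vector).** A set of nodes is *independent* if it spans no edge. It is a *maximal independent set* (MaxIS) if, in addition, every node outside it has a neighbor in it. A *MaxIS vector* is the indicator vector of a MaxIS.

**Definition 2 (MIS size).** The *MIS size* $k$ of $G$ is the largest cardinality of an independent set.

Earlier work on this question is discussed in Appendix B.

## 3 Local Minimizers of the Clique-Informed Quadratic Program

We first recall the program and record the elementary facts that we use. We then state the theorems.

### 3.1 Optimization Formulation

The program of Alkhouri et al. (2025) is

$$
\min_{\mathbf x\in[0,1]^n} f(\mathbf x):=-\sum_{v\in V}x_v+\gamma\sum_{uv\in E}x_ux_v-\gamma'\sum_{uv\in E'}x_ux_v. \tag{1}
$$

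They take $\gamma>1$ and $\gamma'\ge1$. Throughout, we assume only $\gamma>1$ and $\gamma'\ge0$. The partial derivatives at $\mathbf x$ are

$$
g_v=-1+\gamma\sum_{u\in\mathcal N(v)}x_u-\gamma'\sum_{u\in\mathcal N'(v)}x_u. \tag{2}
$$

At a local minimizer, no small feasible change of one coordinate lowers $f$. Hence

$$
x_v>0\ \Rightarrow\ g_v\le0,\qquad\qquad g_v<0\ \Rightarrow\ x_v=1. \tag{3}
$$

Since (1) contains no squares, adding $s$ to $x_u$ and $t$ to $x_v$ changes $f$ by exactly

$$
sg_u+tg_v+\gamma st\quad\text{if }uv\in E,\qquad\qquad sg_u+tg_v-\gamma' st\quad\text{if }uv\in E'. \tag{4}
$$

### 3.2 Theoretical Insights

Theorems 1–3 carry the same numbers as their counterparts in Alkhouri et al. (2025). Complete proofs are in Appendix A. The proof of Theorem 2 uses only (2)–(4).

**Theorem 1 (Exact Condition for MaxIS Vectors to Be Local Minimizers).** *Fix $k\ge1$. All MaxIS vectors of all graphs with MIS size $k$ are local minimizers of (1) if and only if $\gamma>1+\gamma'(k-1)$. In that case they are strict local minimizers.*

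*Proof Sketch:* A node outside a MaxIS has at least one neighbor and at most $k-1$ non-neighbors in it. This fixes the signs in (2). The graph $kK_2$ gives necessity.

**Remark 1.** Alkhouri et al. state that $\gamma\ge1+\gamma'k$ is necessary and sufficient. Theorem 1 implies that this condition is sufficient. It is not necessary, as $\gamma'=1$, $\gamma=k+\frac12$ shows. Their argument allows the outside node to have $k$ non-neighbors in the MaxIS, which is impossible.

We now come to the main theorem.

**Theorem 2 (Local Minimizers).** *If $\gamma>1+\gamma'\Delta(G')$, then every local minimizer of (1) is a MaxIS vector of $G$.*

*Proof Sketch:* A neighbor of a node in the support has value below $1$. Weight can therefore be moved along any edge of the support, and this lowers $f$. So the support is independent. Every node with no neighbor in the support has value $1$, which gives integrality and maximality.

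The next result needs no condition on the penalty beyond $\gamma>1$.

**Theorem 3 (Stationary Points).** *A point of $[0,1]^n$ at which $\nabla f=\mathbf 0$ is neither a local minimizer of (1) nor a MaxIS vector.*

*Proof Sketch:* Either weight can be moved along an edge, or all coordinates equal $1$ and both ends of a non-edge can be lowered.

The degree $\Delta(G')$ may be close to $n$ even when $k$ is small. Our last theorem removes this dependence on $n$.

**Theorem 4 (Sharp Penalty).** *Let $\mu=\min\{\Delta(G'),\,2k-2\}$. If $\gamma\ge1+\gamma'\mu$, then the local minimizers of (1) are exactly the MaxIS vectors of $G$, and all are strict. For $G=kK_2$, this conclusion fails whenever $\gamma<1+\gamma'\mu$.*

*Proof Sketch:* Choose a node of the support whose neighborhood has the largest total weight. At most $k-1$ closed neighborhoods cover its non-neighbors in the support. This bound replaces $\Delta(G')$ in the proof of Theorem 2.

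**Remark 2.** The appendix of Alkhouri et al. restates their Theorem 2 with the non-strict inequality $\gamma\ge1+\gamma'\Delta(G')$. Theorem 4 covers that version too.

## 4 Comparison and Examples

### 4.1 Local Minimizers Need Not Be Binary

Lemma 2 of Alkhouri et al. asserts that all local minimizers of (1) are binary, assuming only $\gamma>1$ and $\gamma'\ge1$. Their proofs of Theorems 2 and 3 both rely on it.

Take $V=\{1,2,3\}$ with the single edge $\{1,2\}$, and let $\gamma=2$ and $\gamma'=1$. Then

$$
f(\mathbf x)=-3+2(1-x_1)(1-x_2)+(1-x_3)(1+x_1+x_2).
$$

Both products are nonnegative on the box, so $(1,t,1)$ is a global minimizer for every $t\in[0,1]$. The lemma is therefore false as stated. Its proof assumes that the Hessian restricted to the fractional coordinates is nonzero, which fails when there is exactly one such coordinate.

### 4.2 Comparison with the Earlier Proof

Under the hypothesis of Theorem 2, the gap can be repaired. A lone fractional coordinate would give $\gamma p=1+\gamma'\ell$ for integers $p\ge0$ and $0\le\ell\le\Delta(G')$. This fails both for $p=0$ and for $p\ge1$. We claim no novelty for this repair. The repaired proof has four stages:

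1. Exclude two or more fractional coordinates, using the second-order necessary condition and the trace of a positive semidefinite matrix.
2. Exclude exactly one fractional coordinate, using the integrality argument above.
3. Exclude binary vectors that contain an edge.
4. Exclude independent sets that are not maximal.

Our proof applies the gradient estimates of stages 3 and 4 directly to fractional points, and adds one use of (4). Stages 1 and 2 disappear, along with the matrix argument and the case distinction on the number of fractional coordinates. The proof also covers $\gamma'=0$, where stage 1 breaks down because the restricted Hessian can vanish on larger sets.

### 4.3 A Benchmark Instance

Alkhouri et al. run their DIMACS experiments with $\gamma=500$ and $\gamma'=1$. For the instance `C2000.5` they list $2000$ nodes, $999164$ edges and $k=16$. The complement has average degree above $999$, so $\Delta(G')\ge1000$ and Theorem 2 does not apply. Theorem 4 requires only $\gamma\ge31$. More generally, it covers their parameter choice on every graph with $k\le250$.

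## 5 Conclusion

The characterization of the local minimizers of (1) becomes elementary when independence is proved before integrality. The hypothesis on the penalty is used once, to make room for a transfer of weight along an edge. Sharpening that step gives the threshold $1+\gamma'\min\{\Delta(G'),2k-2\}$, which cannot be lowered for disjoint edges.

## References

Alkhouri, I. R., Le Denmat, C., Li, Y., Yu, C., Liu, J., Wang, R., and Velasquez, A. Differentiable quadratic optimization for the maximum independent set problem. *ICML*, 2025. arXiv:2406.19532.

Bomze, I. M. Evolution towards the maximum clique. *Journal of Global Optimization*, 10:143–164, 1997.

Emine, Y. and Ghaddar, B. Exact penalties for maximum-edge bicliques in bipartite graphs. arXiv:2611.07239, 2026.

Hungerford, J. T. and Rinaldi, F. A general regularized continuous formulation for the maximum clique problem. arXiv:1709.02486, 2017.

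Jagota, A. Efficiently approximating Max-Clique in a Hopfield-style network. *International Joint Conference on Neural Networks*, 1992.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.

*Local minima in quadratic-penalty relaxations of binary linear programs.* ICML, 2026. https://icml.cc/virtual/2026/poster/65666.

Mahdavi Pajouh, F., Balasundaram, B., and Prokopyev, O. A. On characterization of maximal independent sets via quadratic optimization. *Journal of Heuristics*, 19(4):629–644, 2013.

Motzkin, T. S. and Straus, E. G. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

Sun, Y., Alkhouri, I. R., Huang, C.-H., Velasquez, A., Jha, S., and Wang, R. Differentiable repairability & mutations for scalable combinatorial optimization. arXiv:2605.06921, 2026.

---

# Appendix

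Appendix A contains the proofs, and Appendix B discusses related work.

## A Proofs

### A.1 Proof of Theorem 1

**Re-statement:** All MaxIS vectors of all graphs with MIS size $k$ are local minimizers if and only if $\gamma>1+\gamma'(k-1)$, and they are then strict.

*Proof.* A binary point $\mathbf x$ is a strict local minimizer if

$$
g_v<0\ \text{ whenever }x_v=1,\qquad g_v>0\ \text{ whenever }x_v=0. \tag{5}
$$

Indeed, if $\mathbf x+\mathbf d$ is feasible, then $g_vd_v=|g_v||d_v|$ for all $v$. Hence

$$
f(\mathbf x+\mathbf d)-f(\mathbf x)\ \ge\ \big(\min_v|g_v|\big)\|\mathbf d\|_1-(\gamma+\gamma')\|\mathbf d\|_1^2,
$$

which is positive for small $\mathbf d\ne\mathbf 0$.

Suppose $\gamma>1+\gamma'(k-1)$, and let $\mathbf x$ be the indicator vector of a MaxIS $\mathcal I$. For $v\in\mathcal I$, (2) gives $g_v\le-1$. A node $v\notin\mathcal I$ has a neighbor in $\mathcal I$, and so has at most $k-1$ non-neighbors there. Thus $g_v\ge\gamma-1-\gamma'(k-1)>0$, and (5) holds.

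Suppose instead that $\gamma\le1+\gamma'(k-1)$. Since $\gamma>1$, we have $k\ge2$ and $\gamma'>0$. In $kK_2$, take the MaxIS vector that selects one end of each edge. Every unselected node has $g_v=\gamma-1-\gamma'(k-1)\le0$. Two unselected nodes are non-adjacent, so by (4), raising both by a small $t>0$ changes $f$ by at most $-\gamma't^2<0$. This vector is not a local minimizer. ∎

### A.2 Proof of Theorem 2

**Re-statement:** If $\gamma>1+\gamma'\Delta(G')$, then every local minimizer of (1) is a MaxIS vector.

*Proof.* Let $\mathbf x$ be a local minimizer with support $S$. Suppose that $u,v\in S$ are adjacent, and name them so that $g_u\le g_v$. By (3), (2) and the hypothesis,

$$
0\ \ge\ g_v\ \ge\ -1+\gamma x_u-\gamma'\Delta(G')\ >\ \gamma(x_u-1).
$$

So $x_u<1$, and we can move any small amount $t>0$ from $x_v$ to $x_u$ without leaving the box. By (4), this changes $f$ by $t(g_u-g_v)-\gamma t^2<0$, a contradiction. Hence $S$ is independent.

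If a node $v$ has no neighbor in $S$, then $g_v\le-1$ by (2), so $x_v=1$ by (3). Every node of $S$ is of this kind, so $\mathbf x$ is the indicator vector of $S$. No node outside $S$ can be of this kind, so $S$ is maximal. ∎

### A.3 Proof of Theorem 3

**Re-statement:** A feasible point with zero gradient is neither a local minimizer nor a MaxIS vector.

*Proof.* Let $\nabla f(\mathbf x)=\mathbf 0$. By (2), every node $u$ has a neighbor $v$ with $x_v>0$. In particular the support contains an edge, so $\mathbf x$ is not a MaxIS vector.

If some $x_u<1$, move a small $t>0$ to $x_u$ from such a neighbor. By (4), $f$ changes by $-\gamma t^2<0$.

Otherwise all coordinates equal $1$. For any node $u$, the equation $g_u=0$ gives $\gamma'|\mathcal N'(u)|=\gamma|\mathcal N(u)|-1>0$. So $\gamma'>0$ and there is a node $w\in\mathcal N'(u)$. Lowering $x_u$ and $x_w$ by a small $t>0$ changes $f$ by $-\gamma't^2<0$. ∎

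### A.4 Proof of Theorem 4

**Re-statement:** Let $\mu=\min\{\Delta(G'),2k-2\}$. If $\gamma\ge1+\gamma'\mu$, then the local minimizers are exactly the MaxIS vectors, and all are strict. For $kK_2$, this fails when $\gamma<1+\gamma'\mu$.

*Proof.* **Local minimizers are MaxIS vectors.** Let $\mathbf x$ be a local minimizer with support $S$, and put

$$
a_v=\sum_{u\in\mathcal N(v)}x_u,\qquad b_v=\sum_{u\in\mathcal N'(v)}x_u.
$$

Appendix A.2 used its hypothesis only to show that $x_u<1$ for a neighbor $u$ of a node $v\in S$. It therefore suffices to prove $a_v<1$ for all $v\in S$.

Suppose instead that $a:=\max_{v\in S}a_v\ge1$, and let $v\in S$ be any node attaining this maximum. Let $W$ be a maximal independent subset of $S\cap\mathcal N'(v)$. Since $W\cup\{v\}$ is independent, $|W|\le k-1$. Every node of $S\cap\mathcal N'(v)$ lies in $W$ or has a neighbor in $W$, so

$$
b_v\ \le\ \sum_{w\in W}(1+a_w)\ \le\ (k-1)(1+a)\ \le\ (2k-2)a. \tag{6}
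$$

Also $b_v\le\Delta(G')\le\Delta(G')a$, and hence $b_v\le\mu a$. By (3) and (2),

$$
0\ \ge\ g_v\ =\ (\gamma-1-\gamma'\mu)a+(a-1)+\gamma'(\mu a-b_v).
$$

The three terms on the right are nonnegative, so all vanish. If $\gamma>1+\gamma'\mu$, this is already a contradiction.

It remains to treat $\gamma=1+\gamma'\mu$. Here $\gamma'>0$ and $\mu>0$, because $\gamma>1$. We have shown that $a=1$, and that every $v\in S$ with $a_v=1$ satisfies $g_v=0$ and $b_v=\mu$. Fix such a node $v$ and its set $W$. Since $b_v>0$, there is a node $w\in W$. We claim that $a_w=1$.

- If $\mu=2k-2$, then equality holds throughout (6), which forces $a_w=1$.
- If $\mu=\Delta(G')$, then $v\in\mathcal N'(w)$ gives $b_w\le x_v+\mu-1$. Counting the total weight at $w$ and at $v$ gives $x_w+a_w+b_w=x_v+1+\mu$. Thus $1=a\ge a_w\ge2-x_w\ge1$.

So $g_v=g_w=0$. The nodes $v,w\in S$ are non-adjacent, and by (4), lowering both by a small $t>0$ changes $f$ by $-\gamma't^2<0$. This is a contradiction.

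**MaxIS vectors are strict local minimizers.** Let $\mathcal I$ be a MaxIS. At its indicator vector, $g_v\le-1$ for $v\in\mathcal I$. For $v\notin\mathcal I$, put $\ell=|\mathcal I\cap\mathcal N'(v)|\le|\mathcal I|-1$. Then $g_v\ge\gamma-1-\gamma'\ell$, which is positive if $\gamma'\ell=0$.

Otherwise $\gamma'>0$ and $1\le\ell\le k-1$, so $\ell<2k-2$. A node of $\mathcal I\cap\mathcal N'(v)$ is non-adjacent to $v$ and to the other $|\mathcal I|-1\ge\ell$ nodes of $\mathcal I$, so $\ell<\Delta(G')$. Hence $g_v\ge\gamma'(\mu-\ell)>0$, and (5) holds.

**Sharpness.** For $kK_2$ we have $\mu=\Delta(G')=2k-2$. At the all-ones vector, every $g_v$ equals $\gamma-1-\gamma'\mu$. If this is negative, then (5) shows that the all-ones vector is a strict local minimizer, although its support is not independent. ∎

## B Related Work

**1) Formulations on the Box:** The program (1), the statements of Theorems 2 and 3, and the gradient estimates at binary points are due to Alkhouri et al. (2025). Our sufficiency argument for Theorem 1 is their sign computation with a corrected count. For $\gamma'=0$, the correspondence between local optima and maximal independent sets is due to Mahdavi Pajouh et al. (2013). A discrete precursor is the Hopfield network of Jagota (1992), whose stable states are maximal cliques.

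Sun et al. (2026) invoke Lemma 2 and the proof of Theorem 2 of Alkhouri et al. They also exhibit a segment of non-binary optima for a MaxCut objective, similar to the one in Section 4.1. The paper *Local minima in quadratic-penalty relaxations of binary linear programs* (2026) gives structural conditions under which local minima are binary and feasible. We know that paper only from its summary, so the comparison in Section 4.2 does not extend to it.

**2) Formulations on the Simplex:** Moving weight between two coordinates is the classical device of Motzkin and Straus (1965). Bomze (1997) regularized their program so that local optima correspond to maximal cliques. Hungerford and Rinaldi (2017, Proposition 2.5) treat a class of regularizers, and begin by using a weight transfer to show that the support is a clique. We follow the same order. Our addition is the observation that the penalty hypothesis keeps this transfer feasible on the box, after which integrality and maximality follow together.

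**3) Penalties Controlled by the Optimum:** Emine and Ghaddar (2026) study a biclique program over nonnegative unit vectors. They also move weight along an edge, and they replace penalties that grow with the graph by one that depends on the optimal value. Theorem 4 is a result of the same kind for (1), obtained from the covering bound (6).
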